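# What One Head Must Do: Single-Head Induction Forces Exponential Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Ekbote et al. (2025) showed that two attention layers with one head each can represent the conditional $k$-gram model for every $k$. Their first head gives lag $j$ a weight proportional to $3^j$, which they offer as one of possibly many solutions. We prove that an exponential profile is forced. Suppose the first head is positional with a finite window, and the MLP between the layers has $L$ ReLU sublayers of width $w$ and a fixed number of normalizations. If the model implements a $k$th-order induction head, then consecutive first-layer weights have one common ratio, up to total relative error $\varepsilon$, outside $O(w^L+\log(1/\varepsilon))$ lags. The bound does not depend on the order, the embedding dimension, the precision or the weight norms, and the term $w^L$ is tight. Conversely, almost every profile made of boundedly many exponential pieces with a common ratio works with an MLP whose size does not depend on $k$. We also show that the profile must cut off after lag $k$, and that a pure exponential must grow with the lag if the query depends only on the last $k$ symbols. With a second head in the first layer, almost every profile works.

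## 1 Introduction

> *"Eadem mutata resurgo."* (Though changed, I rise again the same.)
> — Jacob Bernoulli's epitaph, on the logarithmic spiral

An induction head predicts a token by finding earlier occurrences of the current context and copying what followed them [14]. On Markov data of order $k$, this circuit computes the conditional $k$-gram model, and a line of work has asked how small it can be [2, 6, 13, 16]. Ekbote et al. [7] reached two layers with one head each.

Their first head packs the previous $k$ symbols into one vector, using weights proportional to $3^j$ at lag $j$. The MLP then turns this code for the previous context into a code for the current one. In trained models they observe weights that rise over the first $k$ lags and then vanish. They note that other constructions may exist, and indeed almost every choice of positive weights stores the context without loss. This suggests a question about all solutions at once:

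> **Which first-layer attention patterns can support a single-head $k$th-order induction head?**

**Main Contributions.**

1. We prove that the pattern must be exponential in the lag, apart from a number of lags controlled by the MLP alone (Sec. 4).
2. We prove a converse for generic piecewise exponential patterns, and show that the largest possible number of exceptional lags is $\Theta(w^L)$ (Sec. 5).
3. We show that a query which forgets older symbols exactly forces an exponential pattern to increase with the lag (Sec. 6).

**Comparison with earlier constructions.** The results below each exhibit one pattern that suffices. We know of no earlier theorem that determines the shape the pattern must have.

| Work | Heads per layer | Attention over lags |
|---|---|---|
| Nichani et al. [13], D'Angelo et al. [4] | $k,1$ | one lag per head suffices |
| Rajaraman et al. [16] | $1,1,1$ | $3^j$ suffices |
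| Ekbote et al. [7] | $2,1$ or $1,1$ | $3^j$ suffices |
| **This paper** | $1,1$ | **piecewise exponential is necessary, and generically sufficient** |

**Notation.** We write $[n]=\{1,\dots,n\}$. The alphabet has $S\ge2$ symbols, and $e_s$ is the one-hot vector of symbol $s$. A list of reals has *distinct subset sums* if no nontrivial combination with coefficients in $\{0,\pm1\}$ vanishes. An *arc* is the graph of a convex or concave function on an interval, possibly a single point.

### 1.1 Related Work

Storing several tokens as digits in one head's output appears in [7, 16, 19]. One-layer transformers need size linear in the sequence length to solve the induction task [17]. Exponential attention profiles are familiar from ALiBi [15], and power laws from KERPLE [3]. Litman and Guo [12] motivate exponential profiles by a maximum-entropy principle, whereas we derive them from correctness on a task.

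Closest in method are Kozachinskiy et al. [10], who describe one-layer transformers in the first-order theory of the reals, and van Doornmalen et al. [22]. The latter separate one head from two in a single layer, using the linear-fractional form of a head's output and a Ramsey argument. Our geometric step follows the principle that convex curves carry little additive structure, as in Elekes, Nathanson and Ruzsa [8] and the Littlewood–Offord theorems of Fox, Kwan and Spink [9]. We need a version for points that are only near a curve, and prove it directly. We also use piece counting [20], digit extraction [1] and multiplication by Taylor expansion [11].

## 2 Background

### 2.1 Induction Heads and the Conditional $k$-gram Model

**Definition 1** (after [7, 16]). In an input $x_{0:T}$, position $i$ is a *match* if $i\ge k$ and $x_{i-j}=x_{T+1-j}$ for all $j\in[k]$. When a match exists, the *conditional $k$-gram* is the empirical distribution of $x_i$ over the matches. An attention layer is a *$k$th-order induction head* if, on every input with a match, the positions receiving the most attention from $T$ are exactly the matches.

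### 2.2 Transformer Model

We use the relative-position architecture of [7], with a more permissive MLP.

**Layer one.** Position $n$ gives lag $j\ge0$ the logit $\alpha(x_n,x_{n-j})+\beta_j(x_n)$ and the value $V(x_{n-j})+p_j$. There is a window $W\ge k$ with $\beta_j=-\infty$ for $j>W$. Other lags may be masked too, though not all of them. An early position with no unmasked lag attends to itself.

The head is *positional* if $\alpha=0$ and $\beta_j$ does not depend on $x_n$. We assume throughout that **the head is positional or all $p_j$ are zero**.

**Definition 2.** The *lag profile* at a symbol $s$ is the sequence $a_j=\exp\beta_j(s)$. A positional head has just one profile.

**MLP.** Starting from $e_{x_n}$ and the head's output, each sublayer forms an affine function $z$ of everything computed so far. It then applies one of two maps:

- ReLU, with $\dim z\le w$;
- the normalization $z/\sqrt{\|z\|^2+\epsilon_0}$, in any dimension, with $\epsilon_0\ge0$ and $0\mapsto0$.

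There are $L$ sublayers of the first kind and $N$ of the second. The output $h_n$ is an affine function of all the computed vectors, in any dimension. This covers skip connections and standard layer normalization. Our constructions take $\epsilon_0=0$.

**Layer two.** Position $i$ receives the score $\langle \mathbf K h_i+p'_{T-i},\mathbf Q h_T\rangle$, and $\operatorname{att}_{T,\cdot}$ is the softmax of the scores. The model has a *copying readout* if $p'=0$ and it outputs $\sum_i\operatorname{att}_{T,i}e_{x_i}$.

The construction of [7], in the limit where its first head is analyzed, is positional with a copying readout. It has $W=k$, $L=N=3$ and $w=6S+3$.

## 3 Warm Up: Two Heads Allow Almost Any Profile

The two-head construction of [7] uses nothing about $3^j$ except its subset sums.

**Proposition 1.** *Let $a_1,\dots,a_k>0$ have distinct subset sums. With two positional heads in layer one, the first having profile $a$, layer two can be a $k$th-order induction head. One normalization and no ReLU suffice.*

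*Proof.* Up to a constant factor, let the heads compute
$$v_n=\sum_{j=1}^k a_je_{x_{n-j}},\qquad u_n=\sum_{j=1}^k a_je_{x_{n+1-j}}. \tag{1}$$
Use the score $\langle u_T,v_i/\|v_i\|\rangle$. The two vectors have the same coordinate sum, so the score reaches its upper bound $\|u_T\|$ exactly when $v_i=u_T$. By distinctness of subset sums, this happens exactly at matches. Positions $i<k$ are suppressed as in App. C. ∎

A single head supplies only $v_n$, so the model must in effect shift the code by one lag. For an exponential profile, the shift is multiplication by a constant, up to end terms. For other profiles, one might hope that nonlinear keys and queries of unlimited dimension and precision could perform the shift implicitly. We now rule this out.

## 4 Main Result: One Head Forces an Exponential Profile

We take $T\ge22W$ and consider two notions of success.

- **(A)** On every input, each match receives more second-layer attention than each non-match. Every $k$th-order induction head satisfies this.
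- **(B)** The first head is positional and the readout is copying. On every input with a match, each output coordinate differs from the conditional $k$-gram by less than $1/4$.

**Theorem 1 (Rigidity).** *For every $N$ there is an integer $c_N$ such that the following holds with $C=c_N(c_Nw)^L$. Assume (A) or (B), and let $0<\varepsilon<1$ and $k>C+2\log_2(1/\varepsilon)$. Then for each lag profile there are $\rho>0$ and a nonempty set $G\subseteq\{2,\dots,k\}$, omitting at most $C+2\log_2(1/\varepsilon)$ lags, such that $a_j>0$ on $G$ and*
$$\sum_{j\in G}|a_j-\rho\,a_{j-1}|\;\le\;\varepsilon\min_{j\in G}a_j. \tag{2}$$
*Under (A), the weights at lags beyond $k$, other than the $C$ largest, also sum to at most $\varepsilon\min_{j\in G}a_j$.*

**Remark 1** (Errors do not accumulate). By (2), $\sum_{j\in G}|1-\rho a_{j-1}/a_j|\le\varepsilon$. If $p+1,\dots,q$ all lie in $G$, then $a_p\rho^{q-p}/a_q\in[1-\varepsilon,e^{\varepsilon}]$, however long the run. For a fixed MLP architecture, the profile therefore consists of boundedly many nearly exponential pieces with one common ratio.

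*Proof sketch.*

**Layer one.** On inputs using two symbols, the head passes on one number, a subset sum of the profile. A context bit contributes $a_{j-1}$ to the query's number and $a_j$ to the matching key's number. The matching pairs thus form a translate of the subset sums of the planar vectors $(a_{j-1},a_j)$.

**Layer two.** We reserve the $t$ lightest lags to place non-matching keys on both sides of each matching key, at a distance exponentially small in $t$. The score has a local maximum between them. So every matching pair is close to the curve of local maxima.

**MLP.** Away from $O(w^L)$ breakpoints, that curve consists of boundedly many arcs. An arc cannot pass near all four corners of a thick parallelogram. If many of the vectors were steeper than some slope and many were shallower, their sums would force such a parallelogram onto one arc. Hence nearly all of them have the same slope $\rho$. App. A gives the full proof. ∎

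**Corollary 1 (One head against two).** *Fix $L\ge1$, $N$ and $\gamma\ne0$, and let $a_j=j^{-\gamma}$ on $[k]$. With one first-layer head, (A) or (B) requires $w=\Omega(k^{1/L})$. With two, for all but countably many $\gamma$, no ReLU is needed at any order.*

*Proof.* Take $\varepsilon=\min(1,|\gamma|)/(4k^2)$. By (2), the values of $\log(a_{j-1}/a_j)$ at two lags of $G$ differ by at most $2\varepsilon$. For the power law, they differ by at least $|\gamma|/k^2$. So whenever Theorem 1 applies, $|G|\le1$. Whether or not it applies, $C\ge k-O(\log k)$.

For the second claim, each nontrivial sum $\sum\pm j^{-\gamma}$ is a nonzero analytic function of $\gamma$. The subset sums are therefore distinct outside a countable set of $\gamma$, and Proposition 1 applies. ∎

## 5 Converse and Sharpness

**Theorem 2 (Exponential pieces suffice).** *Let $a_1,\dots,a_k,\rho>0$ and $a_{k+1}=0$. Suppose that exactly $r$ of the numbers $d_j=a_{j+1}-\rho a_j$, $j\in[k]$, are nonzero, and that these together with $a_1,\dots,a_k$ have distinct subset sums. Then a positional head with profile $a$ supports a $k$th-order induction head, with $L=0$ and $N\le2^{r+3}S$.*

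To see that the hypothesis is generic, split $[k]$ into $r$ intervals ending at $j_1<\dots<j_r$, and put $a_j=A_l\rho^j$ on the $l$th. The monomial $A_l\rho^{j_l+1}$ occurs only in $d_{j_l}$. The $k+r$ numbers are therefore linearly independent polynomials in $(A,\rho)$, and the hypothesis holds for almost every $(A,\rho)$.

**Corollary 2 (The admissible bases).** *The profile $a_j=\rho^j$ on $[k]$ supports an induction head for all $k$ and $T$, with one fixed MLP architecture, if and only if $\rho$ is not a root of a nonzero polynomial with coefficients in $\{0,\pm1\}$.*

*Proof.* For sufficiency, apply Theorem 2 with $r=1$ and $d_k=-\rho^{k+1}$. If $\rho$ is such a root, then for large $k$ two subset sums of $a_3,\dots,a_{k-3}$ coincide, which Lemma 1 in App. A forbids. ∎

Thus every positive rational base other than $1$ works, while the golden ratio does not.

**Theorem 3 (Width buys arbitrary shapes).** *Let $w\ge2S$, $B=\lfloor w/(2S)\rfloor+1$ and $\lambda=1/(3\sqrt S)$. Let $g_1,\dots,g_k\ge0$ be integers with $\sum_jg_j<B^L$, and let $0<\eta\le1$. Then the positional profile $a_j=g_j+\eta\lambda^j$ supports a $k$th-order induction head, with $L$ ReLU sublayers of width $w$ and $N=1$.*

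**Remark 2** (The term $w^L$ is tight). Let $n=\lfloor(B^L-1)/2\rfloor\le k$. Let $g$ alternate between $1$ and $2$ on $[n]$ and vanish afterwards, and take $\eta$ small. If (2) holds with $\varepsilon\le1/2$, then $\rho a_{j-1}/a_j\in[1/2,3/2]$ on $G$. Consecutive ratios within $[n]$ differ by a factor close to $4$, so $G$ contains no two consecutive lags of $\{2,\dots,n\}$. It therefore omits at least $B^L/4-2$ lags. For fixed $S$, $L$, $N\ge1$ and $\varepsilon$, this matches Theorem 1 up to a constant factor.

Both theorems are proved in App. C. Scaling up their scores gives the conditional $k$-gram to any accuracy.

## 6 The Direction of the Exponential

Corollary 2 allows both decay and growth. The construction of [7] has an additional property: its query depends only on the last $k$ symbols, although the head at position $T$ also reads $x_{T-k}$. This property decides the direction.

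**Theorem 4 (Exact forgetting requires a heavy last lag).** *Assume (A) or (B), and suppose that $\mathbf Qh_T$ depends only on $x_{T-k+1:T}$. Then in each lag profile, the weights $a_1,\dots,a_{k-1}$, other than the $C$ largest, sum to at most $Ca_k$. In particular, if $a_j=\rho^j$ on $[k]$ and $k>3C$, then $\rho\ge2^{1/(3C)}>1$.*

*Proof sketch.* The query takes the same value at $X$ and $X+a_k$ for every subset sum $X$ of the earlier lags. If $a_k$ is small, the query must oscillate more often than the MLP permits. See App. B. ∎

## 7 Conclusion

For a fixed MLP architecture, the exponential attention pattern of [7] is forced up to the choice of base and boundedly many breaks. Escaping it takes a second head or an MLP that grows with the order.

Our results concern worst-case correctness and place no limit on precision. We have not computed $c_N$, and the theorems do not constrain the small orders used in the experiments of [7], although the cutoff and growth agree with what is seen there. We do not treat training dynamics, unbounded windows, absolute or rotary encodings, or heads that combine content-dependent logits with positional values.

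# Appendix

## A Proof of Theorem 1

### A.1 Reduction to Two Real Variables

Call the symbol whose profile we study $1$, call some other symbol $0$, and use only these two. Let $A=\sum_{j=1}^Wa_j$.

Consider a position $n\ge W$ with $x_n=1$, and put $v=\sum_{j=1}^Wa_jx_{n-j}\in[0,A]$. The first head gives the symbol $1$ total attention
$$\tau(v)=\frac{\omega(a_0+v)}{\omega(a_0+v)+A-v},\qquad\omega=e^{\alpha(1,1)-\alpha(1,0)}.$$
By our standing assumption, the positional values contribute a constant. The head's output is therefore affine in $\tau(v)$, and $h_n=H_1(v)$ for a function $H_1$ defined on all of $[0,A]$.

Under (B), the same holds when $x_n=0$, with $\tau(v)=v/(a_0+A)$ and a function $H_0$. Under (A), we simply set $H_0=H_1$. Define
$$F_s(X,Y)=\langle\mathbf KH_s(Y),\mathbf QH_1(X)\rangle,\qquad s\in\{0,1\}.$$

A binary word $c=c_kc_{k-1}\cdots c_1$ is *framed* if it begins with $100$ and ends with $01$. Its bits $c_3,\dots,c_{k-3}$ are free. Put
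$$X(c)=\sum_{j=2}^ka_{j-1}c_j,\qquad Y(c)=\sum_{j=1}^ka_jc_j.$$
If $c$ is preceded by $0^W$, then $v=X(c)$ at its last letter and $v=Y(c)$ at the next position.

**Lemma 1 (Comparison).** *Let $c,c^-,c^+$ be framed, with $c^\pm\ne c$. Under (A), let $\zeta$ be any subset sum of $a_{k+1},\dots,a_W$. Under (B), let $\zeta=0$. Then there is $s\in\{0,1\}$ such that, for both signs,*
$$F_s\big(X(c),Y(c)+\zeta\big)>F_s\big(X(c),Y(c^\pm)+\zeta\big).$$
*In particular, $a_3,\dots,a_{k-3}$ have distinct subset sums and are positive.*

*Proof under (A).* Let $b$ be a word of length $W-k$ that realizes $\zeta$ on lags $k+1,\dots,W$. Compare the inputs
$$0\cdots0\;(b\,c\,1)\,(b\,c^+\,1)\;0^Wc\qquad\text{and}\qquad0\cdots0\;(b\,c^+\,1)\,(b\,c\,1)\;0^Wc.$$
In each, the displayed $1$ after $c$ is a match and the displayed $1$ after $c^+$ is not. The query is the same in both. Adding the two inequalities from (A) cancels the terms containing $p'$ and gives the claim with $s=1$. The argument for $c^-$ is identical.

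*Proof under (B).* Write $[c',s]=0^Wc'\,s\,(1-s)^W$. For $s\in\{0,1\}$, consider
$$x^{(s)}=0\cdots0\;[c^-,0]\,[c^-,1]\,[c^+,0]\,[c^+,1]\,[c,s]\;0^Wc.$$
Before padding, its length is at most $17W+5\le T$.

We first locate the matches. An occurrence of $c$ ends in $01$, so it ends either within a displayed framed word or two places after one.

- If it ends within the word but before the last letter, it starts in the preceding $0^W$.
- If it ends two places after the word, it starts at that word's third letter, which is $0$.

Both cases are impossible, since $c$ starts with $1$. Hence the only match is the letter $s$ in $[c,s]$, and the conditional $k$-gram is the point mass at $s$.

Call the exponential of a score a *weight*. The query is the same in both inputs. The positions before the match and the last $k$ positions have the same symbols and weights in both; call them *common*. Let $\Omega_s$ be the total weight of common positions carrying $s$, and choose $s$ with $\Omega_s\le\Omega_{1-s}$.

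The other positions of $x^{(s)}$ are the match, the next $W$ positions, which carry $1-s$, and then $W$ zeros. These zeros have the same windows as the $W$ zeros following $[c^-,s]$, which are common. So the non-matches carrying $s$ have total weight at most $2\Omega_s$.

If the match had weight at most $\Omega_s$, the output at $s$ would be at most $3\Omega_s/(3\Omega_s+\Omega_{1-s})\le3/4$, contradicting (B). The match therefore outweighs every common position carrying $s$, including the letters $s$ in $[c^\pm,s]$. This is the claim.

Finally, taking $c^-=c^+$ and $\zeta=0$ shows that $Y$ is injective on framed words. ∎

### A.2 The Score Has Bounded Complexity

We use three standard facts [5, Chapters 2, 3 and 7].

- **(F1)** A set defined from semialgebraic sets by a first-order formula is semialgebraic.
- **(F2)** If $E\subseteq\mathbb R^p\times\mathbb R$ is semialgebraic, there is $M$ such that every fibre $E_\theta\subseteq\mathbb R$ is a union of at most $M$ points and open intervals.
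- **(F3)** A semialgebraic function on an interval is $C^2$ outside a finite set.

**Lemma 2.** *There are an integer $M\ge1$ depending only on $N$, and a set $Z\subset[0,A]$ containing $0$ and $A$ with*
$$|Z|\le n_0:=2(Mw+1)^L(M+1)^N,$$
*such that the following hold for all components $I,I'$ of $[0,A]\setminus Z$ and both $s$.*

1. *$H_s$ is analytic on $I$. Each linear functional of $H_s$ is constant on $I$ or has at most $M$ critical points there.*
2. *The points $(X,Y)\in I\times I'$ for which $Y$ is a strict local maximum of $F_s(X,\cdot)$ lie on at most $M$ arcs.*

*Proof.* Consider lists of functions on an open interval, of the form
$$\Phi_0=(1,\tau),\qquad\Phi_l=\Big(\Phi_{l-1},\ \Phi_{l-1}\big/\sqrt{\Phi_{l-1}^\top\Gamma_l\Phi_{l-1}}\Big),\quad l\le N.$$
Here $\tau$ is a ratio of affine functions, $\Gamma_l$ is a $2^l\times2^l$ matrix, and all denominators and radicands are positive on the interval. These functions are analytic. They form a semialgebraic family that depends only on $N$, with the coefficients and the interval's endpoints as parameters.

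By (F1) and (F2), there is $M=M(N)$ such that each linear combination of entries of $\Phi_l$, and also its derivative, either vanishes identically or has at most $M$ zeros.

We now pass through the MLP. We maintain a partition into open intervals on each of which every computed coordinate is a linear combination of entries of a list $\Phi_l$, where $l$ counts the normalizations so far. Initially this holds with one interval and $l=0$.

At a ReLU sublayer, cut each interval at the zeros of the preactivations that are not identically zero. This makes at most $Mw$ cuts per interval, and the sublayer acts linearly on each new interval.

At a normalization with input $z$, write $\|z\|^2+\epsilon_0=\Phi_l^\top\Gamma_{l+1}\Phi_l$, which is possible because $1$ is in the list. If $z\not\equiv0$, cut at the at most $M$ zeros of one nonzero coordinate. The radicand is then positive, and the output is linear in $\Phi_{l+1}$. If $z\equiv0$, the output is zero, and we instead choose $\Gamma_{l+1}$ to make the radicand $1$.

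Each $H_s$ ends with at most $(Mw+1)^L(M+1)^N$ intervals. Let $Z$ consist of all their endpoints. This proves part 1.

On $I\times I'$ we have $F_s(X,Y)=\Phi_N(X)^\top\Lambda\,\Phi'_N(Y)$ for two such lists and a square matrix $\Lambda$ of size $2^{N+1}$. This family again depends only on $N$.

For fixed $X$, the strict local maxima contain no interval, so (F2) bounds their number uniformly. Let $f_i(X)$ be the $i$th smallest, where it exists. By (F1), it is semialgebraic jointly in $X$ and the parameters. Call $X$ *regular* if, near $X$, the function $f_i$ is defined and $C^2$ and $f_i''$ has constant sign, possibly zero.

By (F2) and (F3), only finitely many points of the domain are not regular. By (F1) and (F2), their number and the number of components of the regular set are uniformly bounded. On each component, $f_i$ is convex or concave. Enlarging $M$ proves part 2. ∎

### A.3 Matching Pairs Lie Near Local Maxima

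Set
$$R=(2M)^3+1,\qquad m=(2n_0+1)R,\qquad t=\lceil2\log_2(16m/\varepsilon)\rceil,$$
and choose $c_N$ so that $C\ge4m+15$ for all $w\ge1$ and $L\ge0$. Since $t\le9+2m+2\log_2(1/\varepsilon)$,
$$2m+t+6\le C+2\log_2(1/\varepsilon)<k. \tag{3}$$

Let $J$ consist of the $t$ lightest lags in $\{3,\dots,k-3\}$, and let $\mu=\max_{j\in J}a_j$. The $2^t$ subset sums over $J$ are distinct and lie in $[0,t\mu]$. The spans of the $2^t-2$ consecutive triples add up to at most $2t\mu$. Hence some triple $\sigma-\delta^-<\sigma<\sigma+\delta^+$ satisfies
$$\delta^-,\delta^+\le\delta:=\frac{2t\mu}{2^t-2}.$$
Since $t\ge8$, we have $t/(2^t-2)\le2^{-t/2}$, and so
$$8m\delta\le\varepsilon\mu. \tag{4}$$

Let $\mathcal I_1=\{4,\dots,k-3\}\setminus J$. Let $\mathcal I_2=\{k+1,\dots,W\}$ under (A), and $\mathcal I_2=\emptyset$ under (B). Define
$$z_j=(a_{j-1},a_j)\quad(j\in\mathcal I_1),\qquad z_j=(0,a_j)\quad(j\in\mathcal I_2).$$

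For $U\subseteq\mathcal I_1\cup\mathcal I_2$, let $c$ be the framed word whose bits on $J$ realize $\sigma$ and whose other free bits indicate $U\cap\mathcal I_1$. Let $\zeta=\sum_{j\in U\cap\mathcal I_2}a_j$. Then
$$P(U):=(X(c),Y(c)+\zeta)=P(\emptyset)+\sum_{j\in U}z_j.$$
Obtain $c^\pm$ by changing the bits on $J$ to realize $\sigma\pm\delta^\pm$. By Lemma 1, each point $(X,Y)=P(U)$ satisfies, for some $s$,
$$F_s(X,Y)>\max\{F_s(X,Y-\delta^-),\,F_s(X,Y+\delta^+)\}, \tag{5}$$
with all arguments in $[0,A]$.

### A.4 The Parallelogram Argument

For $\rho>0$ and $z_j=(X_j,Y_j)$, put $D_j=Y_j-\rho X_j$. Call a set of indices *high* if its $D_j$ sum to more than $2\delta$, and *low* if they sum to less than $-2\delta$.

**Lemma 3.** *No $\rho>0$ admits both $m$ disjoint high sets and $m$ disjoint low sets.*

*Proof.* Suppose some $\rho$ does. Remove indices with $D_j\le0$ from the high sets and indices with $D_j\ge0$ from the low sets. All $2m$ sets are now disjoint.

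Let $P_{p,q}=P(U)$, where $U$ is the union of the first $p$ high sets and the first $q$ low sets. Both coordinates are nondecreasing in $p$ and $q$. Each step in $p$ raises $Y$ by more than $2\delta$, and each step in $q$ strictly raises $X$.

*A block without breakpoints.* For $l=0,\dots,2n_0$, take the block of points with $lR\le p,q<(l+1)R$. Associate with it the intervals $[X_{\min},X_{\max}]$ and $[Y_{\min}-\delta^-,Y_{\max}+\delta^+]$. The intervals of the first kind are pairwise disjoint, and so are those of the second kind. Each point of $Z$ therefore meets the intervals of at most two blocks. For some block, both intervals avoid $Z$, so they lie in components $I$ and $I'$.

*A rectangle on one arc.* Let $(X,Y)$ be in this block, and take $s$ from (5). The maximum of $F_s(X,\cdot)$ on $[Y-\delta^-,Y+\delta^+]$ is attained in the interior. It is a strict local maximum because the function is analytic and nonconstant. By Lemma 2, $(X,Y)$ is within vertical distance $\delta$ of one of $2M$ fixed arcs. Colour it by that arc.

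Consider $2M+1$ rows of the block. In each column, two of these rows share a colour. There are $2M\binom{2M+1}{2}<R$ choices of a colour and a pair of rows, so two columns make the same choice. We obtain four points
$$P,\quad P+z,\quad P+z',\quad P+z+z'$$
within vertical distance $\delta$ of one arc. Here $z$ is a sum over a nonempty union of high sets, and $z'$ is a sum over a nonempty union of low sets.

*The contradiction.* Translate $P$ to the origin and apply $(X,Y)\mapsto(X,Y-\rho X)$. This preserves arcs and vertical distances. The four points become
$$(0,0),\quad(\xi,D),\quad(\xi',D'),\quad(\xi+\xi',D+D'),$$
where $\xi\ge0$, $\xi'>0$, $D>2\delta$ and $D'<-2\delta$. The second point lies above the segment joining the first and last by
$$\frac{D\xi'-D'\xi}{\xi+\xi'}>2\delta,$$
and the third lies below it by the same amount.

A convex function within $\delta$ of the segment at both ends is at most $\delta$ above it in between, so it cannot come within $\delta$ of the second point. Likewise, a concave function cannot come within $\delta$ of the third. ∎

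*Proof of Theorem 1.* Let $\mathcal R_+$ be the set of $\rho>0$ admitting $m$ disjoint high sets, and define $\mathcal R_-$ likewise for low sets. Both are open, and they are disjoint by Lemma 3.

Small $\rho$ admit no low set, so $\mathcal R_-\ne(0,\infty)$. For large $\rho$, every singleton in $\mathcal I_1$ is low, and $|\mathcal I_1|\ge k-6-t>2m$ by (3). So $\mathcal R_-\ne\emptyset$. Since $(0,\infty)$ is connected, some $\rho$ lies in neither set. Fix it.

Fewer than $m$ indices have $D_j>2\delta$. Group the indices with $0<D_j\le2\delta$ greedily into sets with sums in $(2\delta,4\delta]$, leaving a remainder of at most $2\delta$. Fewer than $m$ groups form, so these $D_j$ sum to at most $4m\delta$. The same argument applies to the negative $D_j$.

Thus, outside a set $E$ of fewer than $2m$ indices,
$$\sum_{j\in\mathcal I_1\setminus E}|a_j-\rho a_{j-1}|+\sum_{j\in\mathcal I_2\setminus E}a_j\le8m\delta\le\varepsilon\mu,$$
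where the last step is (4). Take $G=\mathcal I_1\setminus E$. It is nonempty and omits at most $5+t+2m$ lags of $\{2,\dots,k\}$. By the choice of $J$, $\mu\le\min_{j\in G}a_j$. Together with (3), this proves both claims. ∎

**Remark 3** (Smooth activations). The form of the MLP enters only through Lemma 2. GELU and SiLU are analytic and definable in an o-minimal expansion of the real field [18, 21], where (F1)–(F3) hold for definable sets. For a fixed architecture using them, the proof of Lemma 2 goes through with all network weights as the family's parameters. Theorems 1 and 4 then hold with $C$ depending only on that architecture.

## B Proof of Theorem 4

The claim is trivial for $k\le C$, so assume $k>C$. We use the notation of App. A. Changing $x_{T-k}$ from $0$ to $1$ leaves the query unchanged, so for every framed $c$,
$$\mathbf QH_1(X(c))=\mathbf QH_1(X(c)+a_k). \tag{6}$$

The free bits of $c$ carry the weights $a_2,\dots,a_{k-4}$ in $X(c)$. Call a set of these lags *heavy* if its total weight exceeds $a_k$. Let $m'=(n_0+1)(M+3)\le m$, and suppose that there are $m'$ disjoint heavy sets.

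Switching them on one after another gives $m'$ framed words whose intervals $[X(c),X(c)+a_k]$ are disjoint and increasing. Split these into $n_0+1$ consecutive groups of size $M+3$. The convex hull of some group avoids $Z$, and so lies in one component $I$.

By (6) and Rolle's theorem, each coordinate of $\mathbf QH_1$ has more than $M$ critical points in $I$, provided $a_k>0$. By Lemma 2, $\mathbf QH_1$ is then constant on $I$, so three distinct framed words have the same query. By Lemma 1, each of their three keys outscores the other two for some $s\in\{0,1\}$. Two of them use the same $s$, a contradiction.

It remains to check that $a_k>0$. Suppose that $a_k=0$. Let $c=10^{k-2}1$, and let $c'=0^{k-1}1$, so that $Y(c')=Y(c)$. The proof of Lemma 1 also applies to this $c$ with $c^-=c^+=c'$. Under (A), it does not use framing. Under (B), it uses framing only to exclude extra matches, and every length-$k$ word that ends in $01$ inside a block $[c',s]$ starts with $0$. The resulting strict inequality contradicts $Y(c')=Y(c)$.

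Hence there are fewer than $m'$ disjoint heavy sets. In particular, fewer than $m'$ of the weights $a_2,\dots,a_{k-4}$ exceed $a_k$, and greedy grouping shows that the rest sum to at most $2m'a_k$. We also discard lags $1$, $k-3$, $k-2$ and $k-1$. Since $C\ge\max(2m',m'+4)$, the first claim follows.

Now let $a_j=\rho^j$ and $k>3C$. At least $2C$ of the lags $k-3C,\dots,k-1$ remain, and each has weight at least $\min(1,\rho^{-3C})\,a_k$. Therefore $2\min(1,\rho^{-3C})\le1$, which gives $\rho\ge2^{1/(3C)}$. ∎

## C Constructions

We use a positional head with $W=k$ and $a_0=0$, and we set $p'=0$. After rescaling, the head outputs the vector $v_n$ of (1) at each $n\ge k$.

Early positions are suppressed by a flag, as in [7, 16]. The positional value $p_k$ writes to a spare coordinate, which is then zero for $n<k$ and a positive constant for $n\ge k$. We add a large multiple of the key's flag to the score. The hidden states range over a finite set independent of $T$, so one multiple ensures that no position $i<k$ is ever maximal. From now on, $i\ge k$.

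### C.1 Proof of Theorem 2

**Layer two.** Let $q_T=a_1e_{x_T}+\rho v_T$. Then $u_T=q_T+\sum_jd_je_{x_{T-j}}$, so for each symbol $s$,
$$(v_i-q_T)_s=\sum_{j=1}^ka_j\big(\mathbb 1[x_{i-j}=s]-\mathbb 1[x_{T+1-j}=s]\big)+\sum_{j=1}^kd_j\mathbb 1[x_{T-j}=s].$$
Let $\Sigma$ be the set of the $2^r$ subset sums of the nonzero $d_j$. By hypothesis, this coordinate lies in $\Sigma$ exactly when every coefficient in the first sum vanishes.

Put $\Pi(z)=\prod_{\sigma\in\Sigma}(z-\sigma)^2$. The score
$$-\sum_s\Pi\big((v_i-q_T)_s\big)$$
is then zero at matches and negative elsewhere. It is a bilinear form in the powers $0,\dots,2^{r+1}$ of the coordinates of $v_i$ and $q_T$.

**MLP.** Normalizing $(1,\eta z)$ gives first coordinate $(1+\eta^2z^2)^{-1/2}$, and
$$2\eta^{-2}\big(1-(1+\eta^2z^2)^{-1/2}\big)\longrightarrow z^2$$
locally uniformly as $\eta\to0$. Since $4zz'=(z+z')^2-(z-z')^2$, two normalizations approximate a product. All required powers of the $2S$ coordinates can thus be approximated arbitrarily well with at most $2^{r+3}S$ normalizations.

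There are finitely many pairs $(q_T,v_i)$, so for small $\eta$ every match still outscores every non-match. The key is a function of $v_i$ alone, so all matches tie exactly. ∎

### C.2 Proof of Theorem 3

**MLP.** Let $y_n=\sum_{j=1}^k\lambda^je_{x_{n-j}}$. Each coordinate of $v_n$ is an integer in $[0,B^L)$ plus the corresponding coordinate of $\eta y_n$, which lies in $[0,1/2)$. For any number $z$ with fractional part below $1/2$ and any integer $b$,
$$\mathbb 1[z\ge b]=2\operatorname{ReLU}(z-b+\tfrac12)-2\operatorname{ReLU}(z-b).$$
Sublayer $l=1,\dots,L$ removes the leading base-$B$ digit from every coordinate:
$$z\ \longleftarrow\ z-B^{L-l}\sum_{p=1}^{B-1}\mathbb 1[z\ge pB^{L-l}].$$
This uses $2S(B-1)\le w$ units. After $L$ sublayers, only $\eta y_n$ remains, and we rescale it to $y_n$.

**Layer two.** Use the key $y_i/\|y_i\|$ and the query
$$q=\lambda(e_{x_T}+y_T)=u+\lambda^{k+1}e_{x_{T-k}},\qquad u=\sum_{j=1}^k\lambda^je_{x_{T+1-j}}.$$
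Matches have $y_i=u$, so they tie. The angle $\varphi$ between $q$ and $u$ satisfies $\sin\varphi\le\lambda^{k+1}/\|u\|<1/3$.

For a non-match whose first disagreement is at lag $j$,
$$\|y_i-u\|\ge\lambda^j-\sum_{l=j+1}^k\lambda^l\ge\lambda^k.$$
Both $u$ and $y_i$ have coordinate sum $\nu=\sum_{j=1}^k\lambda^j$. The line through them is therefore at distance at least $\nu/\sqrt S$ from the origin, and $\|y_i\|\le\nu$. Let $\theta$ be the angle between them. Computing the area of the triangle $0,u,y_i$ in two ways gives
$$\sin\theta\ge\frac{\lambda^k}{\sqrt S\,\|u\|}=\frac{3\lambda^{k+1}}{\|u\|}>\sin2\varphi.$$

All vectors here are nonnegative, so $\theta$ and $2\varphi$ lie in $[0,\pi/2]$, and hence $\theta>2\varphi$. The angle between $q$ and $y_i$ is then at least $\theta-\varphi>\varphi$. Every non-match therefore scores strictly less than the matches. ∎
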